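# Screened and Tempered Polarized Ensemble Kalman Inversion: Small-Noise Posteriors on Compact Solution Manifolds at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of a nonlinear inverse problem may form several isolated points or several curved manifolds. Polarized ensemble Kalman inversion (PEKI) was proposed to locate separated solutions. We prove that a variant of it recovers the posterior distribution. The variant screens the prior draws once by their misfit and tempers the observation noise. We work in fixed dimension with a small noise level $\gamma$. We assume that the solution set is compact, that the Jacobian is Lipschitz and the prior is positive and Lipschitz near it, and that the misfit controls the distance to it. Let $k$ be its dimension. With a shrinking polarization radius, $O(\log\log(1/\gamma))$ updates produce, with high probability, local regressions that approximate the posterior within any total variation distance $\delta\in[\sqrt\gamma,1]$. The cost is $(\gamma\delta)^{-k/2}$ forward evaluations, up to logarithmic factors. For $k\ge1$ and small $\delta$, this order is optimal among all algorithms, even those given Jacobians. If the Jacobian is onto at every solution, the unweighted particles also form an asymptotically exact posterior sample. With a radius that is constant during the run, $\gamma^{-2-\varepsilon}$ evaluations suffice for this, whatever the value of $k$.

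## 1. Introduction

Indirect observations often fail to determine a parameter. Discrete symmetries produce several isolated solutions. Continuous symmetries or too few measurements produce manifolds of solutions. When the data are accurate, the posterior is a thin layer around this solution set.

Ensemble Kalman methods are attractive for such problems because they need only parallel evaluations of the forward map. For nonlinear maps, however, they generally do not converge to the posterior [7]. Yang and Wu [20] study PEKI, in which each particle forms its covariances with Gaussian distance weights. They prove that one update nearly decouples well-separated clusters. They leave posterior recovery and iteration-dependent radii to future work, and they do not determine how large the ensemble must be.

This work treats these three questions in the small-noise regime. We keep the PEKI update formula, screen the initial ensemble once, and use a decreasing sequence of noise scales. No derivatives, inflation, later resampling or clustering are used. Under Assumption 3.1, which requires a compact and Lipschitz-stable solution set, the main results are as follows.

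- With a shrinking radius, the ensemble covers the whole solution set, and its local regressions recover the posterior in total variation. The exponent of the cost depends on the dimension of the solution set, not on that of the parameter (Theorem 3.2).
- If the Jacobian is onto at the solutions, the unweighted particles sample the posterior asymptotically. A constant radius achieves this with a cost exponent arbitrarily close to $2$ in every dimension (Theorem 3.3).
- For solution sets of positive dimension, the cost of posterior recovery is optimal up to logarithmic factors (Theorem 4.1).

The main difficulty is motion along the solution set. If the residuals have size $s$ and the radius is $\kappa$, the gain can have a tangential part of size $\kappa/s$. This could open holes in the ensemble that later iterations cannot fill. We show that the perturbed observations prevent it by decorrelating residuals from positions. Each gain also depends on all particles. We handle this by showing that the gains are holomorphic in their base point. They therefore belong to a class small enough for a uniform law of large numbers.

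Section 2 discusses earlier work. Section 3 gives the method and its properties, Section 4 treats the radius and the cost, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

### 2.1. Locally weighted ensemble Kalman methods

Distance-weighted covariances were used for sampling by Reich and Weissmann [18] and for consensus dynamics by Bungert, Roith and Wacker [2]. The closest works are Wacker [19] and Yang and Wu [20]. Wacker studies the local affine model (3.3) below and shows that it approaches the Taylor approximation in a mean-field, vanishing-radius limit. Yang and Wu give finite-ensemble bounds for a single update. Neither bounds the posterior error after a run.

For global covariances, Chada and Tong [3] relate ensemble Kalman inversion with inflation to the Gauss–Newton method, and Ding, Li and Lu [5] restore consistency with importance weights. Tempering is standard [6]. Our screening step resembles the splitting of a likelihood between a particle step and a Kalman step [8].

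### 2.2. Other approaches to concentrated posteriors

The calibrate–emulate–sample approach [4] trains a surrogate on ensemble Kalman iterates. Helin, Stuart, Teckentrup and Zygalakis [9] give error bounds that favor training points distributed like the posterior, and they note that this is circular. Theorem 3.2 shows that PEKI finds a near-optimal training set without knowing the posterior. We know of no earlier guarantee of this kind for an ensemble Kalman method.

Several of our tools are classical. Small-noise limits on manifolds go back to Hwang [12]. Error bounds are known to force a manifold of minimizers [17]. We also use the graph transform [10], the entropy of analytic functions [13], and lower bounds built from bump functions [15]; see [11] for query bounds on general smooth densities. The exponent $k/2$ also appears in manifold estimation [1, 14].

## 3. Methodology

### 3.1. General inverse problem

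Let $G:\mathbb R^d\to\mathbb R^m$ be a Borel forward map and $\pi_0$ a prior density. After whitening, the noise covariance is $\gamma^2I$ and the posterior is
$$\pi^y(\theta)\propto\pi_0(\theta)\exp\big(-|G(\theta)-y|^2/2\gamma^2\big).$$
Let $y^\dagger$ be the noise-free data and $\mathcal M=G^{-1}(y^\dagger)$ the solution set.

**Assumption 3.1.** For some $L\ge1$, the following hold.

1. $\mathcal M$ is a nonempty compact subset of $B(0,L)$, and $|y-y^\dagger|\le L\gamma$.
2. On the $1/L$-neighborhood of $\mathcal M$, both $DG$ and $\pi_0$ are $L$-Lipschitz and bounded by $L$, and $\pi_0\ge1/L$.
3. $|G(\theta)-y^\dagger|\ge L^{-1}\min\{\operatorname{dist}(\theta,\mathcal M),1\}$ for all $\theta$.

By Lemma A.1, near each $z\in\mathcal M$ the set $\mathcal M$ is a manifold of dimension $k(z)=\dim\ker DG(z)$. Put $k=\max_zk(z)$. Different components may have different dimensions, and the Jacobian may be rank deficient.

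The Himmelblau problem of [20] satisfies the assumption with $k=0$. Another example is recovering a $b\times b$ matrix $X$ from $X^\top X\succ0$ under a Gaussian prior. There $\mathcal M$ has two components, each of dimension $b(b-1)/2$.

### 3.2. Screened and tempered PEKI

Fix radii $\kappa_n$, noise scales $s_n$ and an ensemble size $J$. Draw from $\pi_0$ until $J$ draws satisfy $|G(\theta)-y|\le s_0$. These draws form the initial ensemble $\theta_0^1,\dots,\theta_0^J$.

At iteration $n$, put $g_n^j=G(\theta_n^j)$ and
$$\omega(x,\theta)=e^{-(x-\theta)^\top(x-\theta)/2\kappa_n^2},\qquad w_j(x)=\frac{\omega(x,\theta_n^j)}{\sum_i\omega(x,\theta_n^i)},\qquad D(x)=1-\sum_jw_j(x)^2 .$$
Write $\langle\cdot\rangle_x$ for the average with these weights, and $\operatorname{Cov}_x(a,b)=\langle ab^\top\rangle_x-\langle a\rangle_x\langle b\rangle_x^\top$. The gain and the update are
$$K_n(x)=\operatorname{Cov}_x(\theta,g)\big(\operatorname{Cov}_x(g,g)+D(x)s_{n+1}^2I\big)^{-1},\tag{3.1}$$
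$$\theta_{n+1}^j=\theta_n^j+K_n(\theta_n^j)\,(y+\xi_n^j-g_n^j),\tag{3.2}$$
with independent $\xi_n^j\sim\mathcal N(0,s_{n+1}^2I)$. This is the update of [20], including its finite-sample correction, with the constant noise covariance replaced by $s_{n+1}^2I$.

Let $\ell=\log(1/\gamma)$. We use two schedules. In both,
$$s_0=\kappa_0^{5/4},\qquad s_{n+1}=\kappa_n^{5/16}s_n\quad(0\le n<N).$$

**Schedule I (shrinking radius).** Given $\delta\in[\sqrt\gamma,1]$ and $p>0$, put
$$\Lambda=\ell^p,\qquad\kappa_N=(\gamma\delta/\Lambda)^{1/2},\qquad\kappa_{n+1}=\kappa_n^{5/4},\qquad J=\lceil\Lambda^5\kappa_N^{-k}\rceil .$$
Here $N$ is the largest integer for which $\kappa_0\le\Lambda^{-32}$. The run ends with one more update, $n=N$, with $s_{N+1}=\gamma$.

**Schedule II (constant radius).** Given $N\ge1$, put
$$\kappa_n=\kappa=\gamma^{16/(5N+20)},\qquad J=\lceil\gamma^{-2}\kappa^{-3d}\rceil .$$
The run has $N$ updates, and $s_N=\gamma$.

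Under Schedule I, the ensemble at iteration $N$ also defines a density. For each $\theta$, let $x$ be the nearest particle, with ties broken by index, and set
$$\widehat G(\theta)=\langle g\rangle_x+\operatorname{Cov}_x(g,\theta)\operatorname{Cov}_x(\theta,\theta)^{-1}(\theta-\langle\theta\rangle_x),\tag{3.3}$$
$$\widehat\pi(\theta)\propto\pi_0(\theta)\exp\big(-|\widehat G(\theta)-y|^2/2\gamma^2\big)\,\mathbf 1\{|\theta-x|\le\kappa_N\}.$$
Evaluating or sampling $\widehat\pi$ requires no further forward evaluations.

### 3.3. Properties of the method

#### 3.3.1. Recovery of the posterior

**Theorem 3.2 (Posterior recovery with a shrinking radius).** There are $p$ and $C$, depending only on $d$, and $\gamma_0>0$, depending only on $L,d,m$, with the following property. Let Assumption 3.1 hold, $\gamma\le\gamma_0$ and $\sqrt\gamma\le\delta\le1$. Then Schedule I satisfies all of the following with probability at least $1-\gamma$.

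1. It uses at most $C\log\ell$ updates and $\ell^C(\gamma\delta)^{-k/2}$ forward evaluations, including the rejected draws.
2. The density $\widehat\pi$ is well defined, and $d_{\rm TV}(\widehat\pi,\pi^y)\le\delta$.
3. Every final particle satisfies $|G(\theta)-y|\le\ell^C\gamma$. Every point of $\mathcal M$ is within $\sqrt{\gamma\delta}$ of a final particle.

In particular, the posterior mass of every mode is recovered within $\delta$. For finitely many solutions, the total cost is a power of $\log(1/\gamma)$. The dimension $k$ enters the method only through $J$, where an upper bound may be used at the corresponding cost.

#### 3.3.2. Sampling without weights

**Theorem 3.3 (Asymptotically exact sampling).** Fix $G$, $\pi_0$ and $y$ satisfying Assumption 3.1 with $y^\dagger=y$, and suppose that $DG(z)$ is onto for every $z\in\mathcal M$. Use Schedule I with $\delta=1$ and $p$ as above, or Schedule II with any fixed $N$. Then, for every bounded Lipschitz $\psi$, the final particles satisfy
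$$\frac1J\sum_{j=1}^J\psi\Big(\theta^j,\frac{G(\theta^j)-y}{\gamma}\Big)-\int\psi\Big(\theta,\frac{G(\theta)-y}{\gamma}\Big)\pi^y(\theta)\,d\theta\longrightarrow0$$
in probability as $\gamma\to0$. For small $\gamma$, Schedule II uses at most $\gamma^{-2-16d/(N+4)}$ forward evaluations with probability at least $1-\gamma$.

The first argument of $\psi$ tests the mode masses and the distribution along each manifold. The second tests the distribution across it, at the scale of the noise.

**Remark 3.4 (Role of screening).** Screening performs the global search and sets the coarse distribution of mass. Under Schedule I it keeps a fraction at least $\ell^{-C}$ of the draws. Screening directly at the noise level would keep a fraction of order at most $\gamma^{d-k}$. The Kalman updates carry the ensemble through all the scales in between.

## 4. Polarization Radius and Computational Cost

### 4.1. Upper and lower guidelines

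The proofs use a radius that exceeds the residual scale $s$ and captures many particles. Once the ensemble lies near $\mathcal M$, the second condition reads $J\kappa^k\gg1$.

In the other direction, curvature contributes an error of order $\eta\kappa^2/s$ to the gain (Lemma A.3). Here $\eta$ measures the local correlation between positions and residuals. Schedule I keeps $\kappa^2\ll s$. Schedule II allows $\kappa^2\gg s$ and instead maintains $\eta\approx s/\kappa$. This calls for a sampling error $J^{-1/2}$ of about $\gamma$, which explains the exponent $2$. We do not claim that this exponent is sharp.

### 4.2. Computational cost

We measure cost in forward evaluations. As in [20], a direct implementation also forms $O(J^2)$ weights per iteration.

**Theorem 4.1 (Lower bound for every algorithm).** Let $G$ and $\pi_0$ satisfy Assumption 3.1 with $y=y^\dagger$ and $k\ge1$. There is $c>0$ such that the following holds for all small $\gamma$ and all $\delta\in[\sqrt\gamma,c]$.

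There is a finite family of forward maps, each satisfying Assumption 3.1 with $2L$ and with the same $k$, $y$ and $\pi_0$. Consider any adaptive randomized algorithm that queries the map and its Jacobian at no more than $c(\gamma\delta)^{-k/2}$ points and returns a probability distribution. For some map in the family, its output is farther than $\delta$ from the posterior in total variation with probability at least $1/2$.

Theorem 3.2 holds uniformly on this family, so its cost is minimax optimal up to logarithmic factors. The lower bound concerns returning a whole distribution. It does not apply to drawing finitely many samples, as in Theorem 3.3.

## 5. Conclusions

For compact, Lipschitz-stable solution sets and small noise, screened and tempered PEKI recovers multimodal and non-identifiable posteriors at near-optimal cost. When the Jacobian is onto at the solutions, its particles also sample the posterior asymptotically.

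The results are asymptotic in fixed dimension. The powers of the logarithm grow with $d$, and the schedules were chosen for the proofs rather than for practice. We do not treat unscreened ensembles, constant noise scales, or singular or unbounded solution sets.

## Appendix A. Local geometry and the polarized gain

**Conventions.** Translate the data so that $y^\dagger=0$. Throughout, $\gamma$ is small. The constants $c,C$ and the symbols $O(\cdot)$ and $\asymp$ depend only on $L,d,m$.

We write $X\lesssim Y$, or $X=\widetilde O(Y)$, if $|X|\le\ell^aY$ for small $\gamma$. Under Schedule I, the exponent $a$ depends only on $d$. In particular it does not depend on $p$, which we choose large compared with the finitely many exponents that occur. Under Schedule II, $a$ may also depend on $N$.

Under Schedule I we have
$$s_n=\kappa_n^{5/4},\qquad\Lambda^{-40}\le\kappa_0\le\Lambda^{-32},\qquad N=O(\log\ell),\qquad\gamma/s_N\le\gamma^{1/16}\Lambda^{5/8}\le\Lambda^{-3}.$$
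For both schedules define
$$\rho_n=\ell^{-4}\kappa_n,\qquad\mathbb B_n(z)=\{x\in\mathbb C^d:|x-z|<\rho_n\},\qquad\mu_n(z)=s_0^{k-k(z)}\kappa_n^{k(z)}.$$
Put $\eta_n=\Lambda^{-2}$ under Schedule I and $\eta_n=s_n/\kappa$ under Schedule II. In both cases $\eta_n\ge s_n/\kappa_n$ and $\ell s_n=o(\rho_n)$. Also $J\mu_n(z)\ge\Lambda^5$ under Schedule I, and $J\mu_n(z)\ge\gamma^{-2}$ under Schedule II. When $n$ and $z$ are fixed we omit them and write $s_+=s_{n+1}$.

A quantity is *negligible* if it is $O(e^{-c\ell^2})$. It remains so after multiplication by $J$ or by any fixed power of $1/\gamma$.

We condition on the event that $|\xi_n^j|\le\ell s_{n+1}/2$ for all $n,j$. Its complement has negligible probability. The *seeds* $(\theta_0^j,\xi_0^j,\xi_1^j,\dots)$ remain independent and identically distributed. Their components remain independent, and each $\xi_n^j$ has mean zero and covariance at least $s_{n+1}^2I/2$.

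For $z\in\mathcal M$, let $A=DG(z)$, with pseudoinverse $A^+$. Let $T$ and $P$ be the orthogonal projections onto $\ker A$ and $\operatorname{ran}A$, and let $Q=I-P$. We use the coordinates
$$u=T(\theta-z),\qquad v=PG(\theta).$$

**Lemma A.1 (Local coordinates).** Let $r_0=1/(4L^2)$. Then $|A^+|\le L$, and on $B(z,r_0)$ the map $\chi(\theta)=u+A^+v$ satisfies
$$|D\chi-I|\le\tfrac14,\qquad|QG(\theta)|\le2L^2|\theta-z|\,|G(\theta)|\le\tfrac12|G(\theta)|.\tag{A.1}$$
In this ball $\mathcal M=\{v=0\}$ and $k(\cdot)$ is constant. Moreover $k<d$, and $\pi_0(|G|\le t)\asymp t^{d-k}$ for $0<t\le1$.

*Proof.* Let $z'$ be a point of $\mathcal M$ nearest to $\theta$. The segment from $z'$ to $\theta$ lies in $B(z,2|\theta-z|)$. Hence
$$|QG(\theta)|=\big|Q\big(G(\theta)-G(z')-A(\theta-z')\big)\big|\le2L|\theta-z|\,|\theta-z'|.$$
Since $|\theta-z'|\le L|G(\theta)|$, the second part of (A.1) follows. Thus $\mathcal M=\{PG=0\}$ in the ball.

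By the implicit function theorem, $\mathcal M$ is a manifold near $z$ with tangent space $\ker A$. For a unit vector $e\perp\ker A$ we have $\operatorname{dist}(z+te,\mathcal M)=t+o(t)$, so $|Ae|\ge1/L$. This bounds $A^+$, and hence $D\chi-I=A^+(DG-A)$.

So $\chi$ is a bi-Lipschitz chart whose image contains $B(0,r_0/2)$, and $k(\cdot)$ is constant in the ball. If $k(z)=d$, this would propagate from ball to ball and give $\mathcal M=\mathbb R^d$. The volume estimate follows by covering $\mathcal M$ with a bounded number of charts. ∎

A *test function* at $(z,n)$ is a complex function $\varphi$ supported in $B(z,\ell\kappa_n)$, with $|\varphi|\le1$ and Lipschitz constant at most $1/\kappa_n$. We allow random points to be killed. A killed point lies in no set and contributes zero to expectations.

Call a random point $\vartheta$ *mixed* at $(z,n)$ if, for all test functions,
$$\mathbb P(|\vartheta-z|\le t)\asymp\mu\,(t/\kappa)^{k(z)}\qquad\text{for }\rho\le t\le\ell^2\kappa,\tag{M1}$$
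$$|\mathbb E\,\varphi(\vartheta)G(\vartheta)|\lesssim\eta s\mu,\tag{M2}$$
$$P\,\mathbb E[\varphi(\vartheta)G(\vartheta)G(\vartheta)^\top]\,P\succeq s^2\big(c\,\mathbb E\varphi(\vartheta)-\mu/\ell\big)P\qquad\text{if }\varphi\ge0.\tag{M3}$$

**Lemma A.2 (The screened prior).** Assume $y=0$ under Schedule II. An initial particle is mixed at $(z,0)$ for every $z\in\mathcal M$. Moreover, (M1) holds for all $Cs_0\le t\le r_0$.

*Proof.* The acceptance probability is $\asymp s^{d-k}$. In the coordinates $(u,v)$, the particle therefore has density $b(u,v)\mathbf 1\{|G-y|\le s\}$, where $b\asymp s^{k-d}$. By (A.1), a point is accepted if $|v|\le s/4$ and only if $|v|\le2s$. This gives (M1).

Now let $|u|\le\ell\kappa$ and $|v|\le2s$. Since $\pi_0$ and $D\chi$ are Lipschitz, $b(u,v)=b(u,0)(1+O(s))$. Also $\varphi(u,v)=\varphi(u,0)+O(s/\kappa)$ and $G=v+\widetilde O(\kappa s)$. For fixed $u$, the accepted values of $v$ differ from the ball $\{|v|\le s\}$ by a set of relative volume $\widetilde O(\kappa+|y|/s)=\widetilde O(s/\kappa)$.

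Up to relative errors $\widetilde O(s/\kappa)$, we may thus replace $\varphi$ by $\varphi(u,0)$, replace $G$ by $v$, and take $v$ uniform on that ball. This law has mean zero and covariance at least $s^2P/(d+2)$, which gives (M2) and (M3). ∎

Put
$$r(\theta)=G(\theta)-A(\theta-z),\qquad f(\theta)=\big(1,\ (\theta-z)/\kappa,\ r(\theta)/\kappa^2\big).$$
Let $\zeta_t$ be the radial, piecewise linear cutoff that equals $1$ on $B(z,t/2)$ and $0$ outside $B(z,t)$. Let $\mathcal H_n(z)$ consist of the entries of
$$\zeta_{2\rho},\qquad\zeta_{\ell\kappa}\,\omega(z,\cdot),\qquad\zeta_{\ell\kappa}\,\omega(z,\cdot)\,GG^\top/s^2,\qquad\zeta_{\ell\kappa}\,\omega(x,\cdot)\,fG^\top/s\quad(x\in\mathbb B_n(z)).$$
These functions are $\widetilde O(1)$ wherever $|G|\le\ell s$. We say that the ensemble *follows* $\vartheta$ at $(z,n)$ if
$$\Big|\frac1J\sum_jH(\theta_n^j)-\mathbb EH(\vartheta)\Big|\lesssim\eta\mu\qquad\text{for all }H\in\mathcal H_n(z).\tag{A.2}$$

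**Lemma A.3 (The gain).** Assume $Q=0$ under Schedule II. Suppose that $|g_n^j|\le\ell s$ for all $j$ and that the ensemble follows a mixed point at $(z,n)$. Then
$$cJ\mu\le\sum_j\omega(z,\theta_n^j)\lesssim J\mu\lesssim\#\{j:|\theta_n^j-z|\le2\rho\}.\tag{A.3}$$
For every $x\in\mathbb B_n(z)$,
$$|\langle fg^\top\rangle_x|\lesssim\eta s,\qquad\operatorname{Re}\big(P\operatorname{Cov}_x(g,g)P\big)\succeq cs^2P.\tag{A.4}$$
If $n<N$, then (3.1) defines a holomorphic function on $\mathbb B_n(z)$, and there
$$|K_n|\lesssim\eta\kappa/s,\qquad|AK_n-P|\lesssim\eta\kappa^2/s+\kappa^{5/8}.\tag{A.5}$$

*Proof.* All particles lie in a bounded set. Those outside $B(z,\ell\kappa/2)$ have negligible kernel weights. We may therefore remove the cutoff $\zeta_{\ell\kappa}$ in (A.2), and ignore particles outside $B(z,\ell\kappa)$. For the remaining particles,
$$\omega(x,\theta^j)=\omega(z,\theta^j)\big(1+O(\ell^{-3})\big).$$

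Now (M1) and (A.2) give (A.3). Hence the complex weights are well defined, $w_j(x)=w_j(z)(1+O(\ell^{-3}))$, and $D(x)=1+o(1)$.

Each entry of $\zeta_{\ell\kappa}\omega(x,\cdot)f$ is $\widetilde O(1)$ times a test function. So (M2) and (A.2) give the first bound in (A.4). Next, (M3) and (A.2) give $P\langle gg^\top\rangle_zP\succeq cs^2P$. The second bound in (A.4) follows because
$$V:=\operatorname{Cov}_x(g,g)=\langle gg^\top\rangle_z+O(s^2/\ell).$$

Let $n<N$, so that $s_+^2=\kappa^{5/8}s^2$. Write
$$W=V+Ds_+^2I=W_0+W_1,\qquad W_0=PVP+Ds_+^2I.$$
The matrix $W_0$ is block diagonal, with $|W_0^{-1}|\le Cs_+^{-2}$ and $|PW_0^{-1}|\le Cs^{-2}$. By (A.1), $|Qg^j|\lesssim\kappa s$, so $|W_1|\lesssim\kappa s^2=\kappa^{3/8}s_+^2$. Therefore $W^{-1}=W_0^{-1}(I+W_1W_0^{-1})^{-1}$ exists and obeys the same two bounds. In particular, $K_n$ is holomorphic.

Splitting $g=Pg+Qg$ gives
$$|\operatorname{Cov}_x(f,g)W^{-1}|\lesssim\frac{\eta s}{s^2}+\mathbf 1_{\{Q\ne0\}}\frac{\kappa s}{s_+^2}\lesssim\frac\eta s.$$
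The last step uses $\kappa^{3/8}\le s/\kappa\le\eta$ under Schedule I. This bounds $K_n=\operatorname{Cov}_x(\theta,g)W^{-1}$. Finally, $A(\theta-z)=P(g-r)$ gives
$$AK_n=P-Ds_+^2PW^{-1}-P\operatorname{Cov}_x(r,g)W^{-1},$$
which proves the second bound in (A.5). ∎

We need two standard facts.

*Entropy.* Any class of holomorphic matrix functions bounded by $1/\gamma$ on a complex ball in $\mathbb C^d$ can be split into $\exp(C\ell^{2d+2})$ parts, each of diameter at most $e^{-\ell^2}$ in the supremum norm on the half ball. Indeed, Cauchy's estimate shows that the Taylor polynomial of degree $\lceil3\ell^2\rceil$ is accurate to $e^{-\ell^2}/4$ there. These polynomials lie in a ball of radius $2/\gamma$ in a normed space of dimension $O(\ell^{2d})$, so the volume bound for covering numbers applies.

*Bernstein's inequality.* Let $X_1,\dots,X_J$ be independent copies of a complex variable $X$ with $|X|\le b$ and $\mathbb P(X\ne0)\le\nu$. With probability at least $1-4e^{-t}$,
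$$\Big|\frac1J\sum_jX_j-\mathbb EX\Big|\le Cb\big(\sqrt{\nu t/J}+t/J\big).\tag{A.6}$$

## Appendix B. Proof of posterior recovery

This appendix concerns Schedule I. Call $K$ *admissible* at $(z,n)$ if it is holomorphic on $\mathbb B_n(z)$, is real at real points, and satisfies
$$|K|\le\frac{\kappa_n}{\Lambda s_n},\qquad|AK-P|\le\kappa_n^{1/2}.$$
For large $p$, the bounds (A.5) imply admissibility.

**Lemma B.1 (One update).** Let $n<N$, let $K$ be admissible at $(z,n)$, and let $|\xi|\le\ell s_+/2$. Put $F(\theta)=\theta+K(\theta)(y+\xi-G(\theta))$. On the set where $|\theta-z|\le\rho/2$ and $|G(\theta)|\le\ell s$,
$$|F(\theta)-\theta|\le\rho/100,\qquad|G(F(\theta))-P\xi|\le\Lambda^{-2}s_+.\tag{B.1}$$
Let $\Delta$ denote differences between two points of this set. If $|\Delta G|\le\kappa^{1/4}|\Delta u|$, then
$$|\Delta F-\Delta\theta|\le|\Delta u|/\ell,\qquad|\Delta(G\circ F)|\le\tfrac12\kappa_{n+1}^{1/4}|\Delta u|.\tag{B.2}$$

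*Proof.* The innovation $y+\xi-G(\theta)$ has norm at most $2\ell s$. So the displacement is at most $2\ell\kappa/\Lambda\le\rho/100$. Taylor expansion at $z$ gives
$$G(F(\theta))=G(\theta)+AK(\theta)(y+\xi-G(\theta))+O(\kappa^2)=P\xi+Py+QG(\theta)+\widetilde O(\kappa^{1/2}s).$$
Here $|QG(\theta)|\lesssim\kappa s$, $\kappa^{1/2}s=\kappa^{3/16}s_+$ and $|y|\le L\Lambda^{-3}s_+$. This proves (B.1).

Let $\theta,\theta'$ be the two points, and let $e'$ be the innovation at $\theta'$. Then
$$\Delta F-\Delta\theta=(\Delta K)e'-K(\theta)\Delta G.\tag{B.3}$$
Lemma A.1 gives $|\Delta\theta|\le3|\Delta u|$. By Cauchy's estimate on the half ball, $K$ has Lipschitz constant $\widetilde O(1/(\Lambda s))$ and $AK$ has Lipschitz constant $\widetilde O(\kappa^{-1/2})$. So (B.3) is $\widetilde O(|\Delta u|/\Lambda)$, which is the first bound in (B.2).

We also have $\Delta(G\circ F)=A\Delta F+O(\kappa|\Delta u|)$ and $A\Delta\theta=P\Delta G+O(\kappa|\Delta u|)$. Hence
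$$\Delta(G\circ F)=(P-AK(\theta))\Delta G+A(\Delta K)e'+O(\kappa|\Delta u|)=\widetilde O(\kappa^{3/4}|\Delta u|).$$
Since $\kappa_{n+1}^{1/4}=\kappa^{5/16}$, the second bound follows. ∎

Fix $z$, an index $n\le N$, and deterministic admissible gains for the steps $i<n$. Applying these gains to a seed defines a *frozen trajectory* $\vartheta_0,\dots,\vartheta_n$. We kill it if $|\vartheta_i-z|>\rho_i/2$ for some $i<n$.

By (B.1), $|G(\vartheta_i)|\le\ell s_i$ as long as the trajectory is defined. Summing the displacements, and using $\ell^2\kappa_n=o(\rho_{n-1})$, shows that a surviving trajectory satisfies
$$|\vartheta_n-z|\le\ell^2\kappa_n\quad\Longrightarrow\quad|\vartheta_i-z|\le\rho_i/20\ \text{ for all }i<n.\tag{B.4}$$

**Lemma B.2 (Frozen trajectories are mixed).** For all admissible gains, $\vartheta_n$ is mixed at $(z,n)$. The constants do not depend on $n$ or on the gains.

*Proof.* Lemma A.2 covers $n=0$, so let $n\ge1$. Write $(u_i,v_i)$ for the coordinates of $\vartheta_i$. Fix the noises and $v_0$, with $|v_0|\le2s_0$. Let $S_i$ be the set of $u_0$ such that $|u_j|\le\rho_j/8$ for all $j<i$. By Lemma A.1, these trajectories survive to step $i$.

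Take two points of $S_n$. Initially $\Delta G=Q\Delta G=O(\kappa_0|\Delta u_0|)$, so the hypothesis of (B.2) holds. That hypothesis then propagates from each step to the next, and
$$|\Delta u_{i+1}-\Delta u_i|\le|\Delta u_i|/\ell .$$
Since $N=o(\ell)$, the map $u_0\mapsto u_n$ is bi-Lipschitz on $S_n$ with constant $2$. The same holds for each earlier index.

Its image contains the ball of radius $\rho_{n-1}/16$. To see this by induction, suppose that $u_i$ takes all values in the ball of radius $\rho_i/8$. On that ball, $u_i\mapsto u_{i+1}$ is continuous and moves points by at most $\rho_i/100$. By Brouwer's theorem, its image contains the ball of radius $\rho_i/16\ge\rho_{i+1}/8$.

Let $\rho_n\le t\le\ell^2\kappa_n$. If $u_0\in S_n$ and $|u_n|\le t/4$, then $|\vartheta_n-z|\le t$. Conversely, if $|\vartheta_n-z|\le t$, then $|u_n|\le t$, and $u_0\in S_n$ by (B.4). So the set of such $u_0$ has volume $\asymp t^{k(z)}$. Integrating over $v_0$ as in Lemma A.2, and then over the noises, gives (M1).

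Let $\vartheta_n'$ be obtained by setting the last noise $\xi_{n-1}$ to zero. Both $\vartheta_n'$ and survival are independent of $\xi_{n-1}$. Moreover,
$$|\vartheta_n-\vartheta_n'|\le\frac{\kappa_{n-1}}{\Lambda s_{n-1}}\,\ell s_n=\frac{\ell}{\Lambda}\,\kappa_{n-1}^{1/16}\kappa_n\le\Lambda^{-2}\kappa_n.$$
In (M2) and (M3), replace $\varphi(\vartheta_n)$ by $\varphi(\vartheta_n')$ and $G(\vartheta_n)$ by $P\xi_{n-1}$. By (B.1) and (M1), the errors are $\widetilde O(\Lambda^{-2}s_n\mu)$ and $\widetilde O(\Lambda^{-2}s_n^2\mu)$, respectively. The mean and covariance of $\xi_{n-1}$ now give both claims. ∎

Let $\mathcal Z\subset\mathcal M$ be a $\gamma$-dense set with $O(\gamma^{-d})$ points.

**Proposition B.3 (The interacting ensemble).** Outside an event of negligible probability, the hypotheses of Lemma A.3 hold for all $z\in\mathcal Z$ and $n\le N$.

*Proof.* We first show that (A.2) holds for the $J$ frozen trajectories, simultaneously for all admissible gains.

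For each $z$ and each step, choose a representative from every part given by the entropy bound. Also choose an $e^{-\ell^2}$-net of the points $x$ appearing in $\mathcal H_n(z)$. The logarithm of the total number of choices is $\widetilde O(1)$.

For a fixed choice, the variables $H(\vartheta_n^j)$ are independent and identically distributed. They are $\widetilde O(1)$, and by (M1) they are nonzero with probability $\widetilde O(\mu)$. By (A.6) and a union bound, outside a negligible event all their sampling errors are
$$\widetilde O\big(\sqrt{\mu/J}+1/J\big)=\widetilde O(\Lambda^{-5/2}\mu).$$

Now compare any admissible sequence with its representatives, using the same seed. By (B.3), step $i$ has Lipschitz constant $\widetilde O(\kappa_i^{-1/4})$. The product of these constants is at most $\gamma^{-2}$. So the two trajectories differ by a negligible amount while both survive. If either ends in $B(z,\ell\kappa_n)$, the margin in (B.4) ensures that the other survives as well.

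The functions $H$ have Lipschitz constants at most $\gamma^{-C}$, both in $\theta$ and in $x$. Their values and expectations therefore change by negligible amounts. This proves the uniform claim.

We now argue by induction on $n$. Suppose that $|g_i^j|\le\ell s_i$ for all $j$ and all $i\le n$. Suppose also that the actual gains $K_0,\dots,K_{n-1}$ are admissible at every $z\in\mathcal Z$. For $n=0$ this holds by screening.

At each step $i<n$, every particle is within $L\ell s_i+\gamma=o(\rho_i)$ of a point of $\mathcal Z$. So every particle obeys the displacement bound in (B.1). Fix $z\in\mathcal Z$. The particles ending in $B(z,\ell\kappa_n)$ are then exactly the surviving frozen trajectories that end there, for the actual gains.

The uniform claim and Lemma B.2 show that the ensemble follows a mixed point at $(z,n)$. If $n<N$, Lemma A.3 shows that $K_n$ is admissible. Then (B.1) gives $|g_{n+1}^j|\le\ell s_{n+1}$ for all $j$, which closes the induction. ∎

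### Proof of Theorem 3.2

**Cost.** The acceptance probability is at least $cs_0^d\ge c\Lambda^{-50d}$. By a Chernoff bound, screening uses at most $CJ\Lambda^{50d}$ draws, outside a negligible event. The updates use at most $(N+1)J$ further evaluations. This proves part 1.

From now on, work on the event of Proposition B.3 with $n=N$. Let $x$ be a particle and $z$ a nearest point of $\mathcal Z$. Then $x\in\mathbb B_N(z)$.

**The local regression.** Let $\|\cdot\|$ be the $L^2$ norm for the weights $w_j(x)$. Every real affine function has the form
$$\alpha(\theta)=a_0+a\cdot u/\kappa+b\cdot A(\theta-z)/s,\qquad a\in\ker A,\quad b\in\operatorname{ran}A.$$
We claim that
$$|a_0|+|a|+|b|\lesssim\|\alpha\|.\tag{B.5}$$

Write $\alpha=\alpha_1+\alpha_2-b\cdot r/s$, where $\alpha_1=a_0+a\cdot u/\kappa$ and $\alpha_2=b\cdot g/s$. There is a point of $\mathcal M$ with $|u|\le\kappa$ at which $|\alpha_1|=|a_0|+|a|$. Take $z'\in\mathcal Z$ within $\gamma$ of it. Then $k(z')=k(z)$.

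By (A.3) at $z$ and at $z'$, the particles in $B(z',2\rho)$ carry total weight $\gtrsim1$. On that ball, $|\alpha_1|\ge(|a_0|+|a|)/2$. Hence $|a_0|+|a|\lesssim\|\alpha_1\|$. By (A.4) and $\|r\|\lesssim\kappa^2$,
$$\|\alpha_2\|\ge c|b|,\qquad|\langle\alpha_1\alpha_2\rangle_x|\lesssim\Lambda^{-2}(|a_0|+|a|)|b|,\qquad\|b\cdot r/s\|\lesssim\kappa^{3/4}|b|.$$
These bounds prove (B.5). In particular, $\operatorname{Cov}_x(\theta,\theta)$ is invertible.

The affine function (3.3), minus $A(\theta-z)$, is the weighted least-squares fit of $r$. Its norm is therefore at most $\|r\|\lesssim\kappa^2$. Apply (B.5) to each component. Since $s\ge\gamma$ and $\kappa^2=\gamma\delta/\Lambda$, for $|\theta-x|\le\kappa$ we obtain
$$|\widehat G(\theta)-G(\theta)|\lesssim\kappa^2\Big(1+\frac{|A(\theta-z)|}{s}\Big)\lesssim\frac\delta\Lambda\big(\gamma+|G(\theta)-y|\big).\tag{B.6}$$

**Total variation.** Put $R=|G-y|/\gamma$. Let $\mathcal L=e^{-R^2/2}$, and let $\widehat{\mathcal L}$ be the factor multiplying $\pi_0$ in the definition of $\widehat\pi$. Within distance $\kappa$ of the ensemble, (B.6) gives
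$$|\widehat{\mathcal L}-\mathcal L|\le C(\delta/\ell)\,e^{-R^2/4}.$$
Elsewhere $\widehat{\mathcal L}=0$, and (A.3) implies $\operatorname{dist}(\theta,\mathcal M)\ge\kappa/2$. There $R\ge\gamma^{-1/5}$, so the same bound holds.

By Lemma A.1,
$$\int e^{-R^2/4}\pi_0\le C\gamma^{d-k},\qquad\int\mathcal L\,\pi_0\ge c\gamma^{d-k}.$$
Normalizing gives $d_{\rm TV}(\widehat\pi,\pi^y)\le C\delta/\ell\le\delta$. This proves part 2.

**The last update.** Let $V=\operatorname{Cov}_x(g,g)$ and $W=V+D\gamma^2I$, which are now real and positive semidefinite. For particles in $B(z,\ell\kappa)$ we have $|Qg|\lesssim\kappa s\le\gamma^{9/8}$. Together with (A.4), this gives
$$cs|Pb|\le(b^\top Vb)^{1/2}+\gamma|b|\qquad\text{for every }b\in\mathbb R^m.$$
Thus $W\succeq c(s^2P+\gamma^2I)$.

The innovation $e=y+\xi-G(x)$ satisfies $|Pe|\lesssim s$ and $|Qe|\lesssim\gamma$. So $a=W^{-1}e$ satisfies $a^\top Wa\lesssim1$. By Cauchy–Schwarz, the displacement $\operatorname{Cov}_x(\theta,g)a$ is $\widetilde O(\kappa)$, and $\operatorname{Cov}_x(r,g)a=\widetilde O(\kappa^2)$. The new position $x^+$ therefore satisfies
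$$G(x^+)=G(x)+Va+\widetilde O(\kappa^2)=y+\xi-D\gamma^2a+\widetilde O(\gamma/\Lambda).\tag{B.7}$$
Since $|a|\lesssim1/\gamma$, the new misfit is $\widetilde O(\gamma)$. The covering statement follows from (A.3), the displacement bound and $\kappa=\sqrt{\gamma\delta/\Lambda}$. This proves part 3. ∎

## Appendix C. Proof of asymptotically exact sampling

Here $y=y^\dagger=0$, $P=I$ and $k(z)=k=d-m$. Let $\xi^j\sim\mathcal N(0,\gamma^2I)$ be the last noise of particle $j$. It suffices to show that, with probability tending to one,
$$\max_j|\theta^j-\theta_0^j|=o(1),\qquad\max_j|G(\theta^j)-\xi^j|=o(\gamma).\tag{C.1}$$

Indeed, in each chart $v=G(\theta)$, and the prior has a continuous density in $(u,v)$. A partition of unity shows that $\theta_0^j$ converges in law to
$$\nu(dz)\propto\pi_0(z)\det\big(DG(z)DG(z)^\top\big)^{-1/2}\,d\mathrm{vol}_{\mathcal M}(z).$$
The same change of variables shows that $(\theta,G(\theta)/\gamma)$ under $\pi^y$ converges to $\nu\otimes\mathcal N(0,I)$. The pairs $(\theta_0^j,\xi^j/\gamma)$ are independent, identically distributed, and have this same limit. So (C.1) and Chebyshev's inequality give the convergence in Theorem 3.3.

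**Schedule I.** The total displacement is at most $\sum_n\rho_n+\widetilde O(\kappa_N)=o(1)$. In (B.7) we now have $|a|\lesssim1/s_N$. Thus $G(\theta^j)-\xi^j=\widetilde O(\gamma^2/s_N+\gamma/\Lambda)=o(\gamma)$.

**Schedule II.** Put $h=\kappa^{5/16}$, so that $s_{n+1}=hs_n$ and $s_n\le\kappa\le h^2$. Here $\mu=\kappa^k$. Let $\mathcal Z\subset\mathcal M$ be a $\rho/10$-dense set with $\widetilde O(\kappa^{-d})$ points. The balls $B(z,\rho/5)$, $z\in\mathcal Z$, cover the tube $\{|G|\le\ell s_0\}$.

For this schedule, call $K$ admissible at step $n$ if it is holomorphic on $\bigcup_{z\in\mathcal Z}\mathbb B_n(z)$, is real at real points, and satisfies
$$|K|\le\ell^{a_n},\qquad|DG(z)K-I|\le\ell^{a_n}h^2\qquad\text{on each }\mathbb B_n(z).$$
The constants $a_n$ will be chosen successively. All estimates for $\vartheta_n$ involve only $a_0,\dots,a_{n-1}$.

*Frozen trajectories.* Fix deterministic admissible gains $K_n$, and put $E_n=DG\,K_n-I$. On the tube,
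$$\operatorname{Lip}K_n\lesssim1/\kappa,\qquad|E_n|\lesssim h^2,\qquad\operatorname{Lip}E_n\lesssim h^2/\kappa.$$
To see this, write $E_n=(AK_n-I)+(DG-A)K_n$ in each ball. Use Cauchy's estimate for points at most $\rho/5$ apart, and the supremum bounds otherwise. Extend the entries of $E_n$ to $\mathbb R^d$ with the same bounds [16].

Write $g_n=G(\vartheta_n)$. If $|g_n|\le\ell s_n$, then $|\vartheta_{n+1}-\vartheta_n|\lesssim s_n$, and Taylor expansion at $\vartheta_n$ gives
$$g_{n+1}=\xi_n+E_n(\vartheta_n)(\xi_n-g_n)+\widetilde O(s_n^2)=\xi_n+\widetilde O(hs_{n+1}).\tag{C.2}$$
So $|g_n|\le\ell s_n$ for all $n$, and no killing is needed. The total displacement is $\widetilde O(s_0)=o(\rho)$. Hence (M1) follows from Lemma A.2.

For (M3) at step $n+1$, replace $\varphi(\vartheta_{n+1})$ by $\varphi(\vartheta_n)$ and $g_{n+1}$ by $\xi_n$. The error is $\widetilde O((h+s_n/\kappa)s_{n+1}^2\mu)$, and the covariance of $\xi_n$ gives the claim.

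For (M2), fix $z$ and let $\beta_n$ be the supremum of $|\mathbb E\,\varphi(\vartheta_n)g_n|$ over test functions. Lemma A.2 gives $\beta_0\lesssim\mu s_0^2/\kappa$. Multiply the first expression in (C.2) by $\varphi(\vartheta_{n+1})$ and estimate its three terms. By (M1), each error below is supported on an event of probability $\widetilde O(\mu)$.

1. In the term $\xi_n$, evaluate $\varphi$ at the point obtained by setting $\xi_n=0$. That point is independent of $\xi_n$ and lies within $\widetilde O(s_{n+1})$ of $\vartheta_{n+1}$. The contribution is $\widetilde O(\mu s_{n+1}^2/\kappa)$.
2. In the term containing $E_n$, replace $\varphi(\vartheta_{n+1})$ by $\varphi(\vartheta_n)$. The error is $\widetilde O(\mu h^2s_n^2/\kappa)=\widetilde O(\mu s_{n+1}^2/\kappa)$. The part with $\xi_n$ then has mean zero. Each entry of $\varphi E_n$ is $\widetilde O(h^2)$ times a test function, so the part with $g_n$ is $\widetilde O(h^2\beta_n)$.
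3. The remainder contributes $\widetilde O(\mu s_n^2)$, and $s_n^2=s_{n+1}^2/h^2\le s_{n+1}^2/\kappa$.

Therefore
$$\beta_{n+1}\lesssim h^2\beta_n+\mu s_{n+1}^2/\kappa.$$
Since $N$ is fixed, $\beta_n\lesssim\mu s_n^2/\kappa=\eta_ns_n\mu$. This is (M2), so every frozen trajectory is mixed.

*The interacting ensemble.* Apply the entropy bound on each ball, intersect the resulting partitions, and choose a representative from each nonempty part. Also take the net of points $x$ as before. The logarithm of the total number of choices is $\widetilde O(\kappa^{-d})$.

By (A.6) with $\nu=1$, outside a negligible event all sampling errors are
$$\widetilde O\big(\sqrt{\kappa^{-d}/J}\big)=\widetilde O(\gamma\kappa^d)\le\eta_n\mu .$$
Each step has Lipschitz constant $\widetilde O(1)$. So the estimate extends from the representatives to all admissible sequences, with negligible error.

Suppose that the actual gains are admissible before step $n<N$. The particles are then frozen trajectories for those gains, and the ensemble follows a mixed point at every $z\in\mathcal Z$. Lemma A.3, with $\eta=s_n/\kappa$, gives
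$$|K_n|\lesssim1,\qquad|DG(z)K_n-I|\lesssim\kappa+h^2\le2h^2 .$$
Thus $K_n$ is admissible, for a deterministic $a_n$ depending only on $d$, $N$ and $a_0,\dots,a_{n-1}$.

By induction all the gains are admissible. The displacement bound and (C.2), with $s_N=\gamma$, give (C.1). Finally, outside a negligible event the number of evaluations is at most
$$CJ(s_0^{-m}+N)\le\gamma^{-2}\kappa^{-5d}=\gamma^{-2-16d/(N+4)}.\qquad∎$$

## Appendix D. Proof of the lower bound

Again $y=y^\dagger=0$. Let $\delta\le\tau\le1$ and $t=(\tau\gamma/c_1)^{1/2}$, where $c_1$ is a small constant. Then $\gamma\ll t\ll1$.

In a chart of dimension $k$, choose points $z_1,\dots,z_M\in\mathcal M$ at mutual distance at least $5t$, with $M\ge ct^{-k}$. Put $A_i=DG(z_i)$ and choose unit vectors $e_i\perp\ker A_i$. Let $\phi$ be a smooth function that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. For $\sigma\in\{\pm1\}^M$, define
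$$\Psi_\sigma(\theta)=\theta+\tau\gamma\sum_i\sigma_i\,\phi\big((\theta-z_i)/t\big)e_i,\qquad G_\sigma=G\circ\Psi_\sigma.$$
The map $\Psi_\sigma$ is a diffeomorphism, it tends to the identity in $C^1$, and $|D^2\Psi_\sigma|\le Cc_1$. For small $c_1$ and $\gamma$, each $G_\sigma$ therefore satisfies Assumption 3.1 with $2L$ and the same $k$. Let $\pi_\sigma$ be its posterior. By Lemma A.1, its normalizing constant is $\asymp\gamma^{d-k}$.

In the coordinates at $z_i$, put $b_i=A_ie_i/|A_ie_i|$ and
$$S_i^\pm=\{|u|\le t/4,\ |v\mp\gamma b_i|\le\gamma/2\}\subset B(z_i,t).$$
On these sets $|G_\sigma|\le C\gamma$, so each has mass at least $ct^k$ under every $\pi_\sigma$.

Suppose that $\sigma_i'=-\sigma_i$. On $S_i^\pm$, Taylor expansion gives
$$\frac{|G_\sigma|^2-|G_{\sigma'}|^2}{2\gamma^2}=\frac{2\sigma_i\tau}{\gamma}\,v\cdot A_ie_i+o(\tau).$$
Since $|A_ie_i|\ge1/L$, this is at least $c\tau$ on one of the two sets and at most $-c\tau$ on the other. Whatever the ratio of the normalizing constants, $|\log(\pi_\sigma/\pi_{\sigma'})|\ge c\tau$ on at least one of them.

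Summing over $i$, we find that $d_{\rm TV}(\pi_\sigma,\pi_{\sigma'})\ge c_2\tau$ whenever $\sigma$ and $\sigma'$ differ in at least $M/2$ places. Here $c_2\in(0,1]$ does not depend on $\tau$ or $\gamma$. Choose $\tau=3\delta/c_2$, which is at most $1$ for small $\delta$. Then $M\ge c(\gamma\delta)^{-k/2}$.

Consider an algorithm that makes at most $M/2$ queries, and fix its internal randomness. On input $G_\sigma$, it misses the supports of at least $M/2$ bumps. Flipping the signs of all these bumps changes neither the queries nor the output. This operation splits $\{\pm1\}^M$ into pairs.

The two posteriors in a pair are at least $3\delta$ apart, so the output is within $\delta$ of at most one of them. Averaging over $\sigma$ and over the internal randomness gives success probability at most $1/2$. Some $\sigma$ therefore has success probability at most $1/2$, which proves Theorem 4.1. ∎
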